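\documentclass[letterpaper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\ds}{\delta}

\title{A counting proof that length-based objectives\\
for hierarchical clustering are consistent on ultrametrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A length-based objective scores a hierarchical clustering by adding up, over
its splits, a number between the smallest and the largest dissimilarity across
the split. Roch proved that, on an ultrametric input, every such objective is
minimized by any hierarchy representing the input. We give a short,
self-contained proof of this theorem, in which one count replaces the original
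induction and case analysis. The proof also shows that the inequality holds term
by term once the terms are sorted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background}
A hierarchical clustering organizes a data set into nested groups. Following
Dasgupta~\cite{Das16}, much recent work compares such clusterings through a
global objective function. A basic test for an objective, studied by Cohen-Addad
et al.~\cite{CKMM19}, is that a tree which represents the data exactly should be
optimal. Roch~\cite{Roc22} defined the class of length-based objectives, whose
greedy heuristics include single, average and complete linkage, and proved that
the whole class passes this test.

Here we give a simpler proof of Roch's theorem, in its full generality. The only
outside fact we use is that a rooted binary tree with $n$ leaves has $n-1$
internal vertices.

\paragraph{Definitions and main results}
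We work in the setting of~\cite{Roc22}. Fix a set $L$ of $n\geq 2$ objects.

\begin{definition}[Dissimilarity and ultrametric]
A symmetric map $\ds:L\times L\to[0,+\infty)$ that vanishes exactly on the
diagonal is called a \emph{dissimilarity}. It is an \emph{ultrametric} if
\begin{equation}\label{eq:ultra}
\ds(x,y)\leq\max\{\ds(x,z),\ds(y,z)\}
\qquad\text{for all } x,y,z\in L.
\end{equation}
\end{definition}

\begin{definition}[Hierarchy]
A rooted tree with leaf set $L$ is a \emph{hierarchy} on $L$ if each internal
vertex $s$ has exactly two children, written $s_-$ and $s_+$.
\end{definition}

\noindent For a hierarchy $T$, write $S_T$ for its set of internal vertices,
$T[v]$ for the subtree rooted at $v$, $L_T[v]$ for the leaves of that subtree,
and $x\land_T y$ for the most recent common ancestor of leaves $x$ and $y$. We
call $L_T[s_-]$ and $L_T[s_+]$ the two \emph{sides} of $s\in S_T$, and set
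$P_T[s]=L_T[s_-]\times L_T[s_+]$. The hierarchy $T$ is \emph{associated} to an
ultrametric $\ds$ if some \emph{height function} $h:S_T\to(0,+\infty)$ satisfies
\begin{equation}\label{eq:height}
\ds(x,y)=h(x\land_T y)\qquad\text{for all distinct } x,y\in L.
\end{equation}
Heights may be tied, so several hierarchies can be associated to one ultrametric.

\begin{definition}[Length-based objective]
An objective $\Gamma$ is \emph{length-based} if
\[
\Gamma(T;\ds)=\sum_{s\in S_T}\hat h\bigl(T[s],\ds|_{P_T[s]}\bigr)
\]
for a function $\hat h$ such that, for all hierarchies $T$, vertices $s\in S_T$
and dissimilarities $\ds$,
\begin{equation}\label{eq:between}
\min\ds|_{P_T[s]}
\;\leq\;\hat h\bigl(T[s],\ds|_{P_T[s]}\bigr)
\;\leq\;\max\ds|_{P_T[s]}.
\end{equation}
\end{definition}

\noindent We refer to the $n-1$ summands, counted with multiplicity, as the
\emph{terms} of $\Gamma(T;\ds)$.

\begin{definition}[Unit neutrality and consistency on ultrametrics]
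An objective $\Gamma$ is \emph{unit neutral} if $\Gamma(T;\ds)$ does not depend
on $T$ when $\ds$ equals $1$ off the diagonal. It is \emph{consistent on
ultrametrics} if $\Gamma(T;\ds)\leq\Gamma(T';\ds)$ whenever $\ds$ is an
ultrametric, $T$ is associated to $\ds$, and $T'$ is any hierarchy on $L$.
\end{definition}

The result we reprove is Theorem~1 of~\cite{Roc22}.

\begin{theorem}[Length-based objectives; Roch]\label{thm:main}
If $\Gamma$ is length-based, then $\Gamma$ is both unit neutral and consistent on
ultrametrics.
\end{theorem}

\noindent Our proof gives more. With $\ds$, $T$ and $T'$ as in the definition of
consistency, the $k$-th largest term of $\Gamma(T;\ds)$ is at most the $k$-th
largest term of $\Gamma(T';\ds)$, for every $k$.

\paragraph{Organization}
Section~\ref{sec:motivation} explains the idea and compares it with earlier
work. Section~\ref{sec:proof} contains the entire proof and does not depend on
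Section~\ref{sec:motivation}.

\section{Motivation}
\label{sec:motivation}

\paragraph{Sorting the terms}
Let $L=\{a,b,c,d\}$, with $\ds(a,b)=1$, $\ds(c,d)=2$ and all other pairs at
dissimilarity $3$. Take $\hat h$ to be the minimum. Listing the root first, the
associated hierarchy $T=((a,b),(c,d))$ has terms $3,1,2$, while
$T'=((a,c),(b,d))$ has terms $1,3,3$. Thus $T'$ saves at the root and pays lower
down, and a comparison that starts from the root has to keep track of such
trades. After sorting, the lists are $3,2,1$ and $3,3,1$, and there is no trade
to track. This suggests counting the terms of $T'$ that reach a given height
of~$T$, regardless of where in $T'$ they occur.

\paragraph{Earlier proofs}
The proof in~\cite{Roc22} reduces to the case where $\hat h$ is the minimum and
then inducts on $n$, restricting $T'$ to the two sides of the root of $T$. For
this, hierarchies and objectives are extended to allow vertices with one child.
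One configuration is treated separately. In the others, the vertices of $T'$ are
divided into four types, and the contribution of each type is compared before and
after restriction. The key counting identity there, $r_{2,tm}=1+r_{2,nm}$, is a
two-color precursor of our Claim~\ref{claim:count}. By allowing any number of
colors we dispense with the reduction, the induction, the restricted trees and
the cases.

For the average, consistency had been obtained by Moulton, Spillner and
Wu~\cite[Theorem~4]{MSW18}, using nearest neighbor interchanges and a
perturbation to handle ties. More recently, Ando and
Tsukuba~\cite[Theorem~3.1]{AT26} characterized the admissible objectives that
multiply the largest similarity across each split by a weight depending on the
sizes of its sides. Their argument inducts on $n$ and rearranges four subtrees.
Their criterion excludes constant weights, so it does not contain
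Theorem~\ref{thm:main}.

\paragraph{Spanning trees}
Another proof of Theorem~\ref{thm:main} can be assembled from known results,
although we have not seen it written down. Choosing a pair across each split of
$T'$ gives a spanning tree on $L$, as observed in~\cite[Section~3]{MSW18}. One
then checks that $T$ can be produced by single linkage, identifies single linkage
with Kruskal's algorithm~\cite{GR69}, and invokes the optimality of that
algorithm~\cite{Kru56}. From this viewpoint our sorted comparison is an instance
of the termwise optimality of the greedy algorithm~\cite{Gal68}, and
Claim~\ref{claim:count} plays the role of the bound on the number of edges in a
forest. Cutting a hierarchy level by level is also a familiar device; see,
e.g.,~\cite{CC17}. What we add is that the count can be made directly on $T'$.
No spanning tree has to be built, and no algorithm or optimality theorem is
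needed.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\ds$ equals $1$ off the diagonal, then every term equals $1$
by~\eqref{eq:between}, so every hierarchy costs $n-1$. This is unit neutrality.

Now let $\ds$ be an ultrametric, $T$ an associated hierarchy with height function
$h$, and $T'$ any hierarchy on $L$. Let $h_1\geq\cdots\geq h_{n-1}$ be the
heights of the internal vertices of $T$. Since $\ds$ is constant and equal to
$h(s)$ on $P_T[s]$, condition~\eqref{eq:between} shows that these heights are the
terms of $\Gamma(T;\ds)$. Fix $k\in\{1,\ldots,n-1\}$.

\begin{claim}[Cutting $T$]\label{claim:cut}
The set $L$ can be colored with exactly $k+1$ colors so that $\ds(x,y)\geq h_k$
whenever $x$ and $y$ have different colors.
\end{claim}

\begin{proof}
Let $s\in S_T$ have parent $p$. Applying~\eqref{eq:ultra} with $x,y$ on opposite
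sides of $s$ and $z$ below the other child of $p$ gives $h(s)\leq h(p)$. So we
can list $S_T$ as $s_1,\ldots,s_{n-1}$, with $h(s_i)=h_i$ and with parents before
their children. Delete $s_1,\ldots,s_k$ in turn. Each deletion removes the root
of one subtree and leaves two in its place, so $k+1$ subtrees remain. Color each
leaf by its subtree. If $x$ and $y$ have different colors, then $x\land_T y$ was
deleted, so $\ds(x,y)\geq h_k$ by~\eqref{eq:height}.
\end{proof}

\begin{claim}[Counting in $T'$]\label{claim:count}
If $L$ is colored with exactly $k+1$ colors, then at least $k$ internal vertices
of $T'$ have no color common to their two sides.
\end{claim}

\begin{proof}
Draw $T'$ with each $s_-$ to the left of $s_+$, and list the leaves of one color
from left to right as $x_1,\ldots,x_m$. If this color occurs on both sides of
$s$, then its last leaf below $s_-$ and its first leaf below $s_+$ are
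consecutive in the list. Hence $s$ is one of the at most $m-1$ vertices
$x_i\land_{T'}x_{i+1}$. Summing over the colors, at most $n-(k+1)$ of the $n-1$
internal vertices have a color on both sides. At least $k$ remain.
\end{proof}

Apply Claim~\ref{claim:count} to the coloring of Claim~\ref{claim:cut}. At each
vertex $s$ it provides, every pair in $P_{T'}[s]$ has two different colors, and
hence dissimilarity at least $h_k$. By~\eqref{eq:between}, the term of $s$ is at
least $h_k$. There are at least $k$ such vertices, so the $k$-th largest term of
$\Gamma(T';\ds)$ is at least $h_k$. Summing over $k$ gives
\[
\Gamma(T';\ds)\;\geq\;h_1+\cdots+h_{n-1}\;=\;\Gamma(T;\ds).\qedhere
\]
\end{proof}

\end{document}
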